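# Differentially Private Regret Minimization without Transition Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for tabular episodic Markov decision processes usually learn from noisy counts of visits, costs and transitions. The transition counts are the most numerous, and they alone link two steps of a user's trajectory. We show that they can be discarded, and we determine what this costs in the number of states $S$. Suppose that all released counts are accurate to within $E$, and suppress logarithms and the dependence on the actions and the horizon. With transition counts, the optimal regret over $K$ episodes is $\sqrt{SK}+S^2E$, so the $S^2$ in existing bounds is forced by the accuracy assumption. Without them it is $S\sqrt K+S^{5/2}E$, which is larger by $\sqrt S$ in both terms. Under the standard Laplace mechanism for local differential privacy, the transition counts bring no gain in $S$: the optimal regret is $S^{3/2}\sqrt K/\varepsilon$ with or without them, whereas the previous bounds for this mechanism scale as $S^2$. We also give a polynomial-time algorithm that uses no transition counts.

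## 1 Introduction

When reinforcement learning (RL) drives a personalized service, each episode records one person's states and responses. Differential privacy limits what the service can reveal about that person. In joint differential privacy (JDP) the user trusts the agent, while in local differential privacy (LDP) she randomizes her own data.

Chowdhury and Zhou (2021) handle both notions through one interface. A *Privatizer* releases approximate counts, and the regret analysis uses only their accuracy $E$. With $S$ states, $A$ actions and horizon $H$, it maintains $2SAH$ visit and cost counters and $S^2AH$ transition counters. The transition counters produce the term $S^2AH^2E$ in their bounds. This term survives in the sharper analysis of Qiao and Wang (2023).

Two questions follow. Is the term $S^2AH^2E$ inherent in the interface? And does the Privatizer need to count transitions at all? Without those counts, the agent learns how many users were in each state at each step, but not where any of them went next.

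| Counts available | Upper bound | Lower bounds |
|---|---|---|
| $E$-accurate, with transitions | $\sqrt{SAH^3K}+S^2AH^2E$ (Qiao and Wang) | $\sqrt{SAH^3K}$ (non-private); $S^2AH^2E$ (Thm. 4.1) |
| $E$-accurate, no transitions | $SAH^2\sqrt K+S^{5/2}A^{3/2}H^2E$ (Thm. 3.1) | $S\sqrt{AH^3K}$; $S^{5/2}H^2E$ (Thm. 4.2) |
| Local Laplace, with transitions | $S^2AH^3\sqrt K/\varepsilon$ (Chowdhury and Zhou) | $S^{3/2}\sqrt{AH^5K}/\varepsilon$ (Thm. 5.5) |
| Local Laplace, no transitions | $S^{3/2}AH^3\sqrt K/\varepsilon$ (Cor. 5.4) | the same |

*Table 1: Regret over $K$ episodes, up to logarithms, for $\varepsilon\le1$. The theorems state the parameter ranges of the lower bounds.*

**Contributions.**

- We give an algorithm that needs only $(S+1)H$ counters and whose regret is additive in $E$. A second algorithm runs in polynomial time, at the price of larger polynomial factors.
- We prove that the known coefficient of $E$ is optimal in $S$, $A$ and $H$. We also prove that removing the transition counts costs exactly a factor $\sqrt S$, both in the leading term and in the coefficient of $E$.
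- For the local Laplace mechanism, we improve the known regret by $\sqrt S$ while ignoring the transition counts. No agent obtains a better power of $S$ by reading them.

**Related work.** Vietri et al. (2020) and Garcelon et al. (2021) introduced JDP and LDP to regret minimization in RL, both using transition counts. For time-homogeneous MDPs under LDP, Richard (2026) obtains regret $\widetilde O(H^2S^2\sqrt{AK}/\varepsilon)$ from privatized transitions. He also proves a lower bound $\Omega(HS\sqrt{AK}/\varepsilon)$, which Yang (2026) strengthens in $H$. Those lower bounds range over mechanisms, whereas ours concern what can be learned from a given kind of release.

Bernstein and Sheldon (2016) estimate uncontrolled Markov chains from noisy aggregate counts. Zhuo et al. (2026) show that an agent who sees only total rewards must suffer regret exponential in $H$. Our results show that noisy state counts suffice to avoid this.

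Our first algorithm descends from OLIVE (Jiang et al., 2017), which combines optimism with elimination by average Bellman errors. The fact that these errors depend only on marginal distributions is implicit in that work. The new parts here are the stopping rule, the additive and sharp dependence on $E$, and the lower bounds. We count eliminations by the eluder argument of Russo and Van Roy (2013). Our second algorithm explores with barycentric spanners (Awerbuch and Kleinberg, 2004), as Foster et al. (2021) do for bilinear classes.

Our hard instances adapt the tree of Domingues et al. (2021) and the contextual construction of Richard (2026). Like Yang (2026), we charge the agent for signalling through its actions. The extra $\sqrt S$ in the coefficient of $E$ resembles the amplification of misspecification in linear bandits (Lattimore et al., 2020).

## 2 Problem formulation

### 2.1 Learning model and regret in episodic MDPs

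An MDP has $S$ states, $A\ge2$ actions, horizon $H$, transition kernels $P_h$ and a fixed initial state $s_1$. Costs lie in $[0,1]$ and have means $c_h(s,a)$. We write $V_h^\pi$ for the expected cost-to-go of a Markov policy $\pi$, and $V_h^*,Q_h^*$ for the optimal values, with $V_{H+1}=0$. The agent plays $\pi^k$ in episode $k$, and its regret is

$$R(K)=\sum_{k=1}^K\big[V_1^{\pi^k}(s_1)-V_1^*(s_1)\big].$$

The notation $\widetilde O$ hides factors polylogarithmic in $S,A,H,K$ and $1/\delta$.

### 2.2 Differential privacy in episodic RL

Each episode belongs to a different user, identified with her responses to all action sequences. An agent is *$\varepsilon$-JDP* if replacing one user changes the probability of any event about the other users' actions by a factor of at most $e^\varepsilon$. A randomizer is *$\varepsilon$-LDP* if any two trajectories give output probabilities within a factor $e^\varepsilon$.

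Let $N_h^k(s,a)$, $C_h^k(s,a)$ and $N_h^k(s,a,s')$ be the visit count, total cost and transition count at step $h$ before episode $k$. A *full* Privatizer releases versions of all three. A *marginal* Privatizer releases only the first two. The agent sees nothing else.

**Assumption 1 (Accuracy of counts).** With probability at least $1-\delta$, every released count is within $E$ of its true value in every episode.

This is the assumption of Chowdhury and Zhou, with a common precision level. It allows the errors to depend on the MDP and on the agent's policies.

Let $\mathcal R^{\rm full}$ and $\mathcal R^{\rm marg}$ denote the minimax expected regret for the two kinds of Privatizer. The worst case is over MDPs and over Privatizers that satisfy Assumption 1 on the MDP with $\delta=1/K$.

## 3 Private Optimism from Snapshots

A *batch* is a run of consecutive episodes under one deterministic policy $\pi$. After $t$ episodes of a batch, let $X_h(s)$ count those that were in state $s$ at step $h$, and let $U_h$ be their total cost at step $h$. We call $(X,U)$ the *snapshot* and write $(\widetilde X,\widetilde U)$ for its private version, with $\widetilde X_{H+1}=0$.

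For a table $Q\in[0,H]^{SAH}$, put $V_h^Q(s)=\min_aQ_h(s,a)$ and $V^Q_{H+1}=0$. Its *residual* on the batch is

$$\rho_h(Q)=\widetilde U_h+\sum_s\widetilde X_{h+1}(s)V_{h+1}^Q(s)-\sum_s\widetilde X_h(s)\,Q_h(s,\pi_h(s)).$$

Without noise, this is the sum of the temporal differences of $Q$ at step $h$. The sum can be evaluated without knowing which state followed which.

Batches have length at most $n$, and each plays the greedy policy of some table $Q$.

**Assumption 2 (Precision of snapshots).** With probability at least $1-\delta$, at every time in every batch and for every $h$,

$$|\widetilde U_h-U_h|\le\zeta/H\qquad\text{and}\qquad\Big|\sum_s\big(\widetilde X_h(s)-X_h(s)\big)f(s)\Big|\le\zeta .$$

Here $f$ ranges over the $S$ state indicators, $V_h^*$, $Q_h^*(\cdot,\pi_h(\cdot))$ and $V_h^Q$.

A marginal Privatizer yields snapshots through the increments of its counters at the pairs $(s,\pi_h(s))$. Assumption 1 then implies Assumption 2 with $\zeta=2SHE$.

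**The algorithm.** Set

$$d=SA+S+1,\qquad n=\lceil K/d\rceil,\qquad r=d\big(\lceil2\log_2(2+(dHK)^2)\rceil+2\big),$$

$$\alpha=3H\sqrt{n\log(6HK^2/\delta)}+3\zeta,\qquad\tau=\alpha\sqrt r,\qquad\kappa=3(1+\log H).$$

> **Algorithm 1 (Private-Snapshot).** Start with $\mathcal Q=[0,H]^{SAH}$, and repeat until $K$ episodes have been played.
>
> 1. Choose $Q\in\mathcal Q$ minimizing $V_1^Q(s_1)$, or $Q=0$ if $\mathcal Q$ is empty. Begin a batch with its greedy policy.
> 2. After each episode, compute $J=\{h:\rho_h(Q)\ge\tau\}$.
> 3. If $J\ne\emptyset$ and $\sum_h\rho_h(Q)\le\kappa\tau|J|$, make a *cut*: keep only those $Q'\in\mathcal Q$ with $|\rho_h(Q')|\le\alpha$ for all $h\in J$, and end the batch.
> 4. If no cut occurs, end the batch after $n$ episodes.

**Theorem 3.1 (Regret of Private-Snapshot).** Under Assumption 2, with probability at least $1-2\delta$,

$$R(K)=\widetilde O\big(SAH^2\sqrt K+(SA)^{3/2}H\zeta\big).$$

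In particular, any marginal Privatizer satisfying Assumption 1 gives regret $\widetilde O(SAH^2\sqrt K+S^{5/2}A^{3/2}H^2E)$.

**Remark 3.2 (The stopping rule).** Ending a batch at the first large residual could incur regret at all $H$ steps while making progress at only one. Step 3 waits until enough steps can share the regret. This saves a factor $H$ in the coefficient of $E$.

*Proof sketch.* The table $Q^*$ is never removed, so $\sum_h\rho_h(Q)$ bounds the regret of a batch up to $\alpha$. Each residual is an inner product in dimension $d$, so each step takes part in fewer than $r$ cuts. A cut costs $\widetilde O(\tau)$ per participating step. Appendix A gives the full proof.

Step 1 is a nonconvex problem of the kind that makes OLIVE NP-hard (Dann et al., 2018). The difficulty can be avoided.

**Theorem 3.3 (Polynomial time).** For any marginal Privatizer satisfying Assumption 1, there is an algorithm that solves polynomially many linear programs and, with probability at least $1-2\delta$, has regret

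$$\mathrm{poly}\big(S,A,H,\log(K/\delta)\big)\,(\sqrt K+E).$$

## 4 Private Counts Revisited

In all lower bounds, $S$ and $H$ are assumed to exceed an absolute constant. The proofs are in Appendix B.

**Theorem 4.1 (With transition counts).** If $H\ge2\log_2S$ and $E\ge\log_2S$, then

$$\mathcal R^{\rm full}=\Omega\big(\min\{HK,\ S^2AH^2E\}\big).$$

This matches the privacy term of Qiao and Wang in all parameters. Removing a factor $S$ from that term therefore requires more than Assumption 1.

**Theorem 4.2 (Without transition counts).**

1. If $E\ge3H+\log_2(SK^2)$ and $K\ge S^{10}AH^7$, then $\mathcal R^{\rm marg}=\Omega(S\sqrt{AH^3K})$.
2. If $E\ge S^5AH^3$ and $K\ge E^2$, then $\mathcal R^{\rm marg}=\Omega(S^{5/2}H^2E/\log E)$.

**Remark 4.3 (Cost of privacy).** For $\varepsilon\le1$, the precision of the Central-Privatizer of Chowdhury and Zhou meets the condition in part 1. With transition counts, errors of that size add only a lower-order term to the regret. Without them, such errors can multiply the leading term by $\sqrt S$.

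**Remark 4.4 (Tightness).** Theorem 3.1 is within $\widetilde O(\sqrt{AH})$ of part 1 in its leading term. It is within $\widetilde O(A^{3/2})$ of part 2 in its coefficient of $E$. Thus both powers of $S$ are exact, and so is the power of $H$ multiplying $E$.

## 5 Privacy and regret guarantees

Map a trajectory to the $(S+1)H$ numbers $\mathbb I\{s_h=s\}$ and $c_h$. Replacing a user moves this vector by at most $3H$ in $\ell_1$. Put $\iota'=\log(4(S+4)HK^2/\delta)$. The proofs are in Appendix C.

### 5.1 Achieving JDP

At the start of each batch, begin a fresh binary-tree counter (Chan et al., 2010) for each of the $(S+1)H$ numbers. Add Laplace noise of scale $b=3H\nu/\varepsilon$ to every node, where $\nu=1+\lfloor\log_2K\rfloor$.

**Lemma 5.1.** With these counters, Algorithm 1 is $\varepsilon$-JDP, and Assumption 2 holds with $\zeta=2Hb\sqrt{S\nu}\,\iota'$.

**Corollary 5.2 (Regret under JDP).** With probability at least $1-2\delta$,

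$$R(K)=\widetilde O\big(SAH^2\sqrt K+S^2A^{3/2}H^3/\varepsilon\big).$$

Up to a factor $\sqrt A$, this is the guarantee of Private-UCB-PO (Chowdhury and Zhou, 2021). It uses about $SA$ times fewer counters.

### 5.2 Achieving LDP

Each user adds independent Laplace noise of scale $b=3H/\varepsilon$ to her $(S+1)H$ numbers, and the agent sums the messages within a batch.

**Lemma 5.3.** This randomizer is $\varepsilon$-LDP, and Assumption 2 holds with $\zeta=2Hb\sqrt{Sn}\,\iota'$. The same $\zeta$ is valid for snapshots read from the visit and cost counts of the Local-Privatizer of Chowdhury and Zhou.

**Corollary 5.4 (Regret under LDP).** With probability at least $1-2\delta$,

$$R(K)=\widetilde O\big(SAH^2\sqrt K+S^{3/2}AH^3\sqrt K/\varepsilon\big).$$

The privacy term is smaller by $\sqrt S$ than those of Chowdhury and Zhou and of Qiao and Wang. Its power of $S$ is also below that of Richard (2026), although his powers of $A$ and $H$ are better.

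**Theorem 5.5 (Transition counts do not improve the power of $S$).** Suppose that each user reports all her visit, cost and transition counts, with independent Laplace noise of scale $b\ge3H$ on each. Then every agent has, on some MDP, expected regret

$$\Omega\big(\min\{HK,\ b\,S^{3/2}\sqrt{AH^3K}\}\big).$$

For $b=3H/\varepsilon$ and $\varepsilon\le1$, Corollary 5.4 is within $\widetilde O(\sqrt{AH})$ of this bound.

## 6 Conclusions

A Privatizer need not count transitions. Those counts are worth a factor $\sqrt S$ when only accuracy is guaranteed, and no power of $S$ under local Laplace noise.

Several gaps remain. The powers of $A$ and the last factor $\sqrt H$ are not settled. Theorem 4.2 needs $K$ or $E$ to be polynomially large, and the polynomial-time algorithm does not attain the sharp exponents. Our lower bounds do not apply to private algorithms that release other statistics.

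# Appendix

## A Proofs for Section 3

We begin with the standard eluder bound.

**Lemma A.1.** Let $\alpha>0$, and let $z_j,w_j\in\mathbb R^d$ satisfy $\|z_j\|\le Z$ and $\|w_j\|\le W$, where $ZW\le B\alpha$. Put $\lambda=\lceil2\log_2(2+B^2)\rceil+2$ and $r=d\lambda$. Suppose that $|\langle z_i,w_j\rangle|\le\alpha$ for all $i<j$, and $|\langle z_j,w_j\rangle|\ge\alpha\sqrt r$ for all $j$. Then the sequence has fewer than $r$ terms.

*Proof.* Suppose it has at least $r$ terms, and let $\Lambda_j=(\alpha/W)^2I+\sum_{i<j}z_iz_i^\top$. For $j\le r$ we have $w_j^\top\Lambda_jw_j\le r\alpha^2$. Cauchy–Schwarz gives $z_j^\top\Lambda_j^{-1}z_j\ge1$, so $\det\Lambda_{j+1}\ge2\det\Lambda_j$. Bounding the determinant by the trace,

$$2^r\le\det\Lambda_{r+1}/\det\Lambda_1\le(1+\lambda B^2)^d.$$

This is impossible, since $2^{\lambda/2}\ge\max\{\lambda,2+B^2\}$. ∎

### Proof of Theorem 3.1

If $K<d$, then $R(K)\le Hd$ and we are done. Assume $K\ge d$, and note that $3H\le\alpha\le\tau/2$.

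**Concentration.** For a batch with table $Q$ and greedy policy $\pi$, let

$$e_h=\mathbb E_\pi\big[c_h+V_{h+1}^Q(s_{h+1})-Q_h(s_h,a_h)\big],\qquad e=\sum_he_h=V_1^\pi(s_1)-V_1^Q(s_1).$$

The corresponding means for $Q^*$ vanish. Each temporal difference lies in an interval of length at most $3H$. Since $\pi$ is greedy, the residuals telescope:

$$\sum_h\rho_h(Q)=\sum_h\widetilde U_h-\sum_s\widetilde X_1(s)V_1^Q(s).$$

Apply Hoeffding's inequality conditionally on the history before each batch, take a union bound, and use Assumption 2. With probability at least $1-2\delta$, at every time $t$ of every batch and for every $h$,

$$|\rho_h(Q^*)|\le\alpha,\qquad|\rho_h(Q)-te_h|\le\alpha,\qquad\Big|\sum_h\rho_h(Q)-te\Big|\le\alpha.\tag{1}$$

We work on this event and the event of Assumption 2. The first inequality keeps $Q^*$ in $\mathcal Q$. Hence $V_1^Q(s_1)\le V_1^*(s_1)$, and each episode has regret at most $e\le H$.

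**Batches that end in a cut.** By (1) and step 3, such a batch has regret at most $\kappa\tau|J|+\alpha\le2\kappa\tau|J|$.

Fix $h$. We can write $\rho_h(Q')=\langle z,w(Q')\rangle$, where

$$z=\Big(\big(\widetilde X_h(s)\mathbb I\{a=\pi_h(s)\}\big)_{s,a},\ \widetilde X_{h+1},\ \widetilde U_h\Big),\qquad w(Q')=\big(-Q'_h,\ V_{h+1}^{Q'},\ 1\big).$$

Here $\|z\|\le(n+\zeta)\sqrt d\le K\alpha\sqrt d$ and $\|w\|\le H\sqrt d$. The cuts with $h\in J$ therefore satisfy Lemma A.1 with $B=dHK$, and there are fewer than $r$ of them. Summing over $h$, all batches that end in a cut cost at most $2\kappa\tau Hr$.

**The other batches.** There are at most $K/n+1\le d+1\le r$ of these. Consider one with $e>0$, and sort its means as $e_{(1)}\ge\dots\ge e_{(H)}$. Since $\sum_{j\le H}1/j\le\kappa/3$, some $j$ satisfies $je_{(j)}\ge3e/\kappa$. Put $t_0=\lceil(\tau+\alpha)/e_{(j)}\rceil$. Then

$$t_0e\le(\tau+\alpha)\kappa j/3+H\le2\kappa\tau j/3.$$

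If the batch reached time $t_0$, then (1) would give $|J|\ge j$ and $\sum_h\rho_h(Q)\le t_0e+\alpha\le\kappa\tau j$. This would force a cut. So the batch is shorter than $t_0$, and its regret is at most $\kappa\tau H$.

Altogether $R(K)\le3\kappa Hr^{3/2}\alpha$. Substituting $r=\widetilde O(SA)$ and $n\le2K/d$ gives the claim. ∎

### Proof of Theorem 3.3

A *model* $\mathsf M$ consists of transition kernels and mean costs in $[0,1]$. Write $v_{\mathsf M}(\pi)$ for the value of $\pi$ in $\mathsf M$, and put $g_{\mathsf M}(\pi)=v_{\mathsf M}(\pi)-\min v_{\mathsf M}$. Let $D=SAH$ and $\iota=\log(4DK/\delta)$, and keep $r$ as above.

**The algorithm.** Phase $j=0,1,\dots$ uses

$$\Delta=H2^{-j},\qquad\eta=\frac{\Delta}{384\,SDH^3\sqrt r},\qquad n_j=\Big\lceil\frac{2(SA)^2\iota}{\eta^2}+\frac{4SAE}{\eta}\Big\rceil.$$

An *experiment* runs a Markov policy for $n_j$ episodes. It records the increments $x_h(s,a)$ of the visit counters and $u_h$ of the summed cost counters, each divided by $n_j$. With probability at least $1-2\delta$, in every experiment, $x_h$ is within $\eta$ of the true state-action law in $\ell_1$, and $u_h$ is within $\eta$ of the expected cost. We work on this event.

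The *misfit* of a model $(P,c)$ on an experiment is the largest of the numbers

$$\Big|\sum_ax_{h+1}(s',a)-\langle x_h,P_h(s'\mid\cdot)\rangle\Big|\quad(h<H),\qquad\big|u_h-\langle x_h,c_h\rangle\big|.\tag{2}$$

Let $\mathcal P$ be the polytope of models with misfit at most $2\eta$ on all experiments so far, each taken with its own $\eta$. It contains the true model.

Each phase consists of *rounds*. A round chooses any $\widehat{\mathsf M}\in\mathcal P$ and considers its polytope of occupancy measures with $g_{\widehat{\mathsf M}}\le\Delta$. It computes a 2-barycentric spanner of this polytope. This is a set of at most $D$ points of the polytope that represent every other point linearly, with coefficients in $[-2,2]$. Polynomially many linear optimizations suffice to find one (Awerbuch and Kleinberg, 2004).

The round then runs one experiment for the policy of each spanner point. The phase ends if $\widehat{\mathsf M}$ has misfit at most $\beta=2\eta\sqrt r$ on all these experiments.

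**Number of rounds.** Each of the at most $(S+1)H$ expressions in (2) is the absolute value of an inner product in dimension $SA+1\le d$. Its data vector has norm at most 4, and its model vector has norm at most $\sqrt d$. A completed experiment has $1/\eta\le\sqrt K$. So Lemma A.1 applies with $\alpha=2\eta$ and $B=dHK$, and a phase has at most $(S+1)Hr+1$ rounds.

**Extrapolation.** Suppose a model has misfit at most $\beta$ on an experiment. Its kernel maps the true law at step $h$ to within $S\beta+2\eta\le2S\beta$ of the true state law at step $h+1$. Kernels contract $\ell_1$. Hence, at every step, the model's state-action law and expected cost under that policy are within $\gamma=2SH\beta$ of the truth.

At the end of a phase, take any $\mathsf M=(P,c)\in\mathcal P$. On each spanner policy, its laws $p_h$ and expected costs are within $2\gamma$ of the laws $\hat p_h$ and expected costs of $\widehat{\mathsf M}$.

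Fix a policy $\pi$, and let $V$ be its value function in $\mathsf M$. Put $\xi_h=\hat c_h-c_h+(\hat P_h-P_h)V_{h+1}$. The simulation identity gives $v_{\widehat{\mathsf M}}(\pi)-v_{\mathsf M}(\pi)=\langle\hat p^\pi,\xi\rangle$, where $\hat p^\pi$ is the occupancy measure of $\pi$ in $\widehat{\mathsf M}$. For a spanner policy,

$$\langle\hat p_h,\xi_h\rangle=\big(\langle\hat p_h,\hat c_h\rangle-\langle p_h,c_h\rangle\big)+\langle\hat p_{h+1}-p_{h+1},V_{h+1}\rangle-\langle\hat p_h-p_h,\ c_h+P_hV_{h+1}\rangle.$$

This is at most $6H\gamma$ in absolute value. Consequently $|\langle\cdot,\xi\rangle|\le12DH^2\gamma=\Delta/8$ on the whole occupancy polytope with $g_{\widehat{\mathsf M}}\le\Delta$.

That polytope contains the mixture of $\hat p^\pi$, with weight $\min\{1,\Delta/g_{\widehat{\mathsf M}}(\pi)\}$, and an optimal occupancy measure of $\widehat{\mathsf M}$. Therefore

$$|v_{\mathsf M}(\pi)-v_{\widehat{\mathsf M}}(\pi)|\le\tfrac14\max\{\Delta,\ g_{\widehat{\mathsf M}}(\pi)\}\qquad\text{for all }\pi\text{ and all }\mathsf M\in\mathcal P.\tag{3}$$

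**Regret.** By (3), the optimal value of every $\mathsf M\in\mathcal P$ is within $\Delta/4$ of that of $\widehat{\mathsf M}$. A policy played in the next phase is $\Delta/2$-optimal in some such $\mathsf M$. By (3) it has $g_{\widehat{\mathsf M}}\le\Delta$, and so its true gap is at most $3\Delta/2$.

Thus every episode has regret at most three times the $\Delta$ of its own phase. A phase costs at most $\mathrm{poly}(S,A,H,\iota)\,(1+1/\Delta+E)$. We sum this over the phases with $\Delta\ge K^{-1/2}$. The remaining phases cost at most $3\sqrt K$ in total. ∎

## B Proofs for Section 4

We use the following Chernoff bound: a binomial variable with mean at most $E/6$ exceeds $E$ with probability at most $2^{-E}$.

### Proof of Theorem 4.1

Let $m\in(S/8,S/4]$ be a power of two. The states are $s_1$, a binary tree with $m$ leaves, and absorbing good and bad states, each kind labelled by $[m]$. At $s_1$, action 1 waits and any other action enters the root. Inside the tree, action 1 goes left and the others go right. Good states cost 0, and all other states cost 1.

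In the *null* MDP, every action at a leaf leads to a bad state with a uniform label. Consider the triples (step, leaf, action) with step in $(H/2,3H/4]$. Their number $D$ is at least $mA\lfloor H/4\rfloor\ge8$. Each is reachable with certainty, and an episode contains at most one of them.

Let $K_1=\min\{K,\lfloor DmE/24\rfloor\}$, and run the agent on exact counts in the null MDP. Some triple is visited at most $K_1/D$ times in expectation during the first $K_1$ episodes. In the hard MDP, this triple leads to a good state with a uniform label. An episode that misses it loses at least $H/4$.

The Privatizer builds surrogate trajectories. It redirects each such transition to the bad state with the same label, and continues with the current policy. It releases the surrogate counts if they are $E$-accurate, and the true counts otherwise. Assumption 1 therefore holds surely.

Suppose the agent is always given the surrogate counts, so that it behaves as in the null MDP. With probability at least $3/4$, it visits the triple at most $4K_1/D\le\min\{K_1/2,mE/6\}$ times. With probability at least $1-m2^{-E}\ge3/4$, no label occurs more than $E$ times among the first $\lfloor mE/6\rfloor$ visits.

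Every counter that the surrogates alter involves a single label. So on both events the surrogate counts are $E$-accurate, and this run coincides with the real one. The expected regret is at least $\frac12\cdot\frac{K_1}2\cdot\frac H4$. ∎

### A family of hard MDPs

Let $m=\lfloor(S-1)/3\rfloor$, let $H_0$ be the largest power of two not exceeding $H/2-1$, and put $M=mH_0$.

Whatever the actions, an episode waits in $s_1$ until a uniform step $h\in\{2,\dots,H_0+1\}$. At that step it is in a uniform one of $m$ decision states. This is realized by leaving $s_1$ at step $j\le H_0$ with probability $1/(H_0-j+1)$. We call the pair $z$ of step and decision state the *context*. It is uniform on $M$ values.

Action $a$ in context $z$ leads to a bad state $y_u^+$ with probability $\frac12+\mu(z,a)$, and to a good state $y_u^-$ otherwise. Here $|\mu|\le\frac14$, and the label $u\in[m]$ is uniform and independent. These *outcome states* are absorbing. Their cost is $\frac12\mathbb I\{\text{bad}\}+\frac12\mathbb I\{a\ne1\}$, and all other costs are zero.

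We call an action $a\ne1$ at an outcome state a *tag*. Tags are penalized because the agent could use them to tell episodes apart in the counts. At least $H/2$ steps follow the decision, so

$$V_1^\pi(s_1)-V_1^*(s_1)\ \ge\ \frac H{4M}\sum_z\Big(\sum_a\pi(a|z)\mu(z,a)-\min_a\mu(z,a)\Big)+\frac12\,\mathbb E_\pi[\#\text{tags}].\tag{4}$$

A *needle instance* has $\mu(z,a)=-\Delta\,\mathbb I\{a=\theta_z\}$, where $\theta\in\{0,\dots,A\}^M$.

**Lemma B.1.** Fix $z$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the agent's policies when $\theta_z=a$. Suppose that $\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le A/8$ for every such choice. Then some needle instance has expected regret at least $HK\Delta/16$.

*Proof.* Let $F_a=K^{-1}\sum_k\pi^k(a|z)$. The inequalities of Pinsker and Jensen give $A^{-1}\sum_{a\ge1}\mathbb E_aF_a\le1/A+1/4\le3/4$. Now average (4) over uniform $\theta\in[A]^M$. ∎

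**Lemma B.2.** Consider $N$ independent coins, of which $q$ have mean $\frac12-\Delta$ and the rest are fair. Let $L_q$ be the law of their sum. If $\Delta N\le\frac14$ and $q+t\le N$, then $\mathrm{KL}(L_q\|L_{q+t})\le44\Delta^2t^2/N$.

*Proof.* Let $Y$ be uniform on $\{\pm1\}^N$. Relative to $Y$, the coins have density $\prod_{i\le q}(1-2\Delta Y_i)\ge\frac12$. Conditioning on the sum shows that $L_q$ has density

$$f_q=\sum_j(-2\Delta)^j\binom qj\binom Nj^{-1}\sigma_j(Y)\ \ge\ \tfrac12,$$

where $\sigma_j$ is the elementary symmetric polynomial of degree $j$. The $\sigma_j$ are orthogonal, with $\mathbb E\sigma_j^2=\binom Nj$. Also,

$$0\le\binom{q+t}j-\binom qj\le t\binom{N-1}{j-1}=\frac{tj}N\binom Nj.$$

Since $4\Delta^2N\le1$,

$$\mathbb E(f_{q+t}-f_q)^2\le\frac{t^2}{N^2}\sum_{j\ge1}\frac{j^2(4\Delta^2N)^j}{j!}\le\frac{8e\Delta^2t^2}N.$$

Finally, $\mathrm{KL}\le\chi^2\le2\,\mathbb E(f_{q+t}-f_q)^2$. ∎

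### Proof of Theorem 4.2, part 1

Use needle instances with $\Delta=\frac1{40}\sqrt{AmM/K}$. The condition on $K$ gives $\Delta\le1/(m^2M^2H)$. Suppose, for a contradiction, that every needle instance has expected regret below $R_0=HK\Delta/16$.

**The Privatizer.** Divide the episodes into blocks of length $M$. Counters at outcome states are updated only at the end of each block, and all other counters are exact. The error of a counter is at most the number of episodes in a block that carry one label. This number is binomial with mean $H_0\le E/6$. So Assumption 1 fails with probability at most $mK2^{-E}\le1/K$.

**A stronger observer.** Realize $\pi^k$ by drawing a deterministic policy before the episode. After the episode, reveal that policy and the context. Call the episode *dirty* if the drawn policy prescribes a tag at some outcome state after the decision step. Call a block dirty if it contains a dirty episode.

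Split each dirty block into singleton groups, and group the episodes of any other block by decision step. At the end of a block, reveal for each group the number of bad outcomes and the label counts of its bad and good outcomes. This information determines all released counts. Given the numbers of bad outcomes, the law of the label counts does not depend on $\theta$.

**Information.** The policies within a block do not depend on that block's outcomes. The chain rule and Lemma B.2 therefore give

$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le44\Delta^2\,\mathbb E_0\sum_{\text{groups}}\frac{t_z^2}N,$$

where $N$ is the size of a group and $t_z$ counts its episodes with context $z$.

Let $N'$ count the episodes in a block that share the decision step of $z$. Then $\mathbb EN'=m$, and given $N'$, the number with context $z$ is $\mathrm{Bin}(N',1/m)$. So the blocks that are not dirty contribute at most $(K/M)(1/m+\mathbb EN'/m^2)=2K/(mM)$ in expectation.

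A dirty block contributes at most $M$. A dirty episode produces a tag with probability at least $1/(4m)$. By (4), the expected number of dirty blocks is at most $8mR_0$. Hence

$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le44\Delta^2\Big(\frac{2K}{mM}+8mMR_0\Big)\le\frac A{16}+\frac A{16}.$$

Lemma B.1 now gives a contradiction. Since $R_0=\Omega(S\sqrt{AH^3K})$, the claim follows. ∎

### Proof of Theorem 4.2, part 2

We may assume $M\ge1000$. Set

$$\iota=5\log E,\qquad K_1=\Big\lfloor\frac{E^2}{8\iota}\Big\rfloor,\qquad\Delta=\frac{Mm^{3/2}E}{6000\,\iota K_1},\qquad R_0=\frac{HK_1\Delta}{16}.$$

Then $R_0=\Omega(S^{5/2}H^2E/\log E)$ and $\Delta\le Mm^{3/2}/(375E)$. The condition on $E$ gives

$$\Delta\sqrt{2\iota}\le\tfrac14,\qquad8\Delta\sqrt{2\iota}\,R_0\le E/4.\tag{5}$$

We consider only the first $K_1$ episodes. Draw $\theta\sim N(0,I_M)$, and put $\mu(z,1)=\Delta\theta_z$ and $\mu(z,a)=-\Delta\theta_z$ for $a\ne1$. If $\Delta\|\theta\|_\infty>\frac14$, use $\mu=0$ instead.

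Let $v^k(z)=2\pi^k(1|z)-1$. For a set $I$ of decision steps, let $w_{k,I}\in\mathbb R^M$ equal $\sum_{t\le k}v^t$ on contexts with step in $I$, and zero elsewhere. Write $w_{k,<h}$ when $I$ consists of the decision steps before $h$.

**The Privatizer.** Let $n'=1000K_1/m$. For each $0\le j\le\log_2H_0$, partition the decision steps into dyadic intervals $I$ of length $2^j$. Whenever $k$ is a multiple of $\lceil n'2^{-j/2}\rceil$, the Privatizer *measures* $\langle w_{k,I},\theta\rangle$ for each such $I$. The total number of measurements is at most

$$\sum_jH_02^{-j}\cdot\frac{K_12^{j/2}}{n'}\le0.0035M.$$

Let $\Pi_k$ be the orthogonal projection onto the span of the vectors measured by time $k$.

For each visit counter, let $\overline N$ be the sum of its visit probabilities under the policies played so far, computed with $\mu=0$. The Privatizer *proposes* $\overline N$, except that at step $h$ and pair $(y_u^\pm,1)$ it proposes

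$$\overline N\pm\frac\Delta{Mm}\langle w_{k,<h},\Pi_k\theta\rangle.$$

Costs are deterministic, and it proposes cost counts by multiplying these values by the costs. It releases the proposal if it is $E$-accurate, and the true counts otherwise. Assumption 1 holds surely.

In the *ideal run*, the agent always receives the proposal. Its policies then depend on $\theta$ only through the measurements, and each measured vector is determined by earlier measurements and the agent's randomness. Given these, $(I-\Pi_k)\theta$ is standard Gaussian on the orthogonal complement of the measured span. Each new direction adds a squared standard normal to $\|\Pi_k\theta\|^2$, so $\mathbb E\|\Pi_{K_1}\theta\|^2\le0.0035M$.

**The ideal run has large regret.** Let $\bar v=K_1^{-1}\sum_kv^k$. When $\Delta\|\theta\|_\infty\le\frac14$, inequality (4) gives

$$R(K_1)\ge\frac{HK_1\Delta}{4M}\big(\|\theta\|_1+\langle\bar v,\theta\rangle\big).$$

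Splitting $\theta$ by $\Pi_{K_1}$ shows that $\mathbb E\langle\bar v,\theta\rangle^2\le M(0.0035M+1)$. So $|\langle\bar v,\theta\rangle|\le M/4$ with probability at least $0.928$. By Chebyshev's inequality, $\|\theta\|_1\ge M/2$ with probability at least $0.995$. On both events the right side is at least $R_0$.

**The proposals are accurate until then.** The decision steps before $h$ form a disjoint union of dyadic intervals, at most one of each length. For an interval $I$ of length $2^j$, the vector $w_{k,I}$ is within $\sqrt{m2^j}\cdot n'2^{-j/2}=n'\sqrt m$ of the measured span. These approximation errors have disjoint supports, so $\|(I-\Pi_k)w_{k,<h}\|\le n'\sqrt{m\iota}$.

Gaussian tail bounds and Azuma's inequality show that, except with probability $6/E^2$, the following hold throughout the ideal run:

- $\|\theta\|_\infty\le\sqrt{2\iota}$.
- $\frac\Delta{Mm}|\langle w_{k,<h},(I-\Pi_k)\theta\rangle|\le\frac\Delta{Mm}\,n'\sqrt{2m}\,\iota\le E/4$ for all $k$ and $h$.
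- Each visit count is within $\sqrt{K_1\iota/2}\le E/4$ of the sum of its true conditional visit probabilities.

We compare these sums with the proposals. At $s_1$ and at decision states they coincide. At step $h$ and state $y_u^\pm$, the true sum exceeds $\overline N$, in total over all actions, by exactly $\pm\frac\Delta{Mm}\langle w_{k,<h},\theta\rangle$.

The tag actions account for at most $2\Delta\|\theta\|_\infty\sum_{a\ne1}\overline N$ of this difference, in total absolute value. True visit probabilities are at least half of those under $\mu=0$, so (4) gives $\sum_{a\ne1}\overline N\le4R(k)$. By (5), the share of the tags is at most $E/4$ while $R(k)\le R_0$.

Every proposal is therefore within $3E/4$ of the truth until the regret reaches $R_0$. Up to that time, the real and ideal runs agree. The real regret is thus at least $R_0$ with probability at least $0.9$, and some $\theta$ has expected regret at least $0.9R_0$. ∎

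## C Proofs for Section 5

Let $Z_1,\dots,Z_N$ be independent Laplace variables of scale $b$, and let $|a_i|\le1$. The moment generating function of $\sum_ia_iZ_i$ at $\pm1/(2b\sqrt N)$ is at most $e^{1/2}$. Hence

$$\mathbb P\Big(\Big|\sum_ia_iZ_i\Big|\ge2b\sqrt N\,x\Big)\le4e^{-x}.\tag{6}$$

**Proof of Lemma 5.1.** Fix the users and a sequence of noisy node values. These values determine the policies and the batch boundaries, and hence each user's trajectory. Their joint density is a product of Laplace densities.

One user belongs to one batch and to at most $\nu$ nodes of each counter. Replacing her moves the centres of these densities by at most $3H\nu$ in $\ell_1$, so the node values are $\varepsilon$-DP. Every other user's actions are a function of the node values and her own responses. This gives JDP by the billboard argument of Hsu et al. (2016).

Each snapshot entry contains at most $\nu$ noise variables, all drawn after its batch began. The functions $f$ in Assumption 2 take values in $[0,H]$ and are fixed before the batch. Apply (6) with $N=S\nu$ and $x=\iota'$, and take a union bound over at most $(S+4)HK^2$ inequalities. ∎

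**Proof of Lemma 5.3.** Privacy follows from the sensitivity bound $3H$. For precision, argue as above with $N=Sn$. With the Local-Privatizer of Chowdhury and Zhou, $\widetilde U_h$ is a sum over $S$ counters. It contains at most $Sn$ noise variables, so the same bound applies. ∎

Corollaries 5.2 and 5.4 follow by substituting these values of $\zeta$ into Theorem 3.1.

**Proof of Theorem 5.5.** Use the needle instances of Appendix B, and let $\mathbb P_\circ$ be the law of a message consisting of pure noise. The counts of one trajectory have at most $3H$ nonzero entries, each at most 1. Relative to $\mathbb P_\circ$, its message has a density that is a product of at most $3H$ independent mean-one factors in $[e^{-1/b},e^{1/b}]$. In particular, every message density lies in $[1/e,e]$.

Fix a policy $\pi$. The message densities under $\theta_z=a$ and $\theta_z=0$ differ by

$$\frac{\Delta\,\pi(a|z)}M\cdot G\cdot\frac1m\sum_{u=1}^m(G_u^--G_u^+).$$

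Here $G\le e$ collects the factors that involve no outcome state, averaged over the actions taken while waiting. The variable $G_u^\pm$ collects the factors that involve $y_u^\pm$, including the transition into it, averaged over the later actions.

The $2m$ variables $G_u^\pm$ depend on disjoint coordinates. Under $\mathbb P_\circ$ they are therefore independent with mean one. Each single factor has variance at most $(e^{1/b}-1)^2\le4/b^2$. By convexity, each $G_u^\pm$ has variance at most

$$(1+4/b^2)^{3H}-1\le24H/b^2.$$

Using $\mathrm{KL}\le\chi^2$, one message contributes at most $48e^3\Delta^2\pi(a|z)^2H/(M^2mb^2)$. The chain rule gives

$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{1000\,K\Delta^2H}{M^2mb^2}.$$

This is at most $A/8$ for

$$\Delta=\min\Big\{\frac14,\ \frac{Mb}{90}\sqrt{\frac{Am}{HK}}\Big\}.$$

Lemma B.1 yields expected regret at least $HK\Delta/16$. Since $m=\Theta(S)$ and $M=\Theta(SH)$, this is the stated bound. ∎
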